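# MINIMAX BOUNDS FOR ESTIMATING THE TWO-POINT CORRELATION FUNCTION USING REPEATED DISTANCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The bandwidth formula of Jang and Loh (2017) predicts a mean squared error of order $(\lambda^2|W|)^{-4/5}$ for the two-point correlation function (2PCF) of a point process of intensity $\lambda$ observed in a window $W$. We find what any estimator can guarantee when higher-order correlations are not assumed smooth. We consider stationary isotropic processes with a finite range of dependence, a 2PCF that is twice differentiable near the distances of interest, and at most $m$ points in a unit ball. For large cubic windows the minimax error is $\{V/(\lambda^2|W|)\}^{4/5}$, up to constants free of $\lambda$ and $m$. At a single distance, with a bounded 2PCF, $V=m^{4/3}$ in the plane and $V=m^2$ in space. With a sufficiently small hard core instead, $V$ is the largest number of unit distances among $m$ points. For the integrated error in the plane, $V=m\log m$ in both cases. The Landy–Szalay estimator attains these bounds. If the 2PCF is bounded but the counts have only a bounded fourth moment, the pointwise rate drops to $|W|^{-2/3}$ while the integrated rate remains $|W|^{-4/5}$. The lower bounds require $m/(1+\lambda)$, the range of dependence, and the bounds on the 2PCF and the fourth moment to be sufficiently large.

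*Key words and phrases:* Bandwidth selection, distance energy, minimax lower bound, two-point correlation function, unit distances.

## 1. Introduction

Clustering in a galaxy catalog or a forest plot is commonly summarized by the two-point correlation function $\xi$. To estimate $\xi(r)$, one counts the pairs of points whose distance is within a bandwidth $h$ of $r$. The precision of the estimate depends on whether these pairs enter the count one at a time or in groups. They enter in groups when the pattern contains arrangements in which one distance occurs many times.

Stoyan and Stoyan (1994) gave a rule of thumb for $h$, Guan (2007) used cross-validation, and Loh and Jang (2010) used the bootstrap. Jang and Loh (2017) replaced the mean integrated squared error (MISE) by the mean squared error (MSE) at one distance, and obtained a closed-form bandwidth for the estimator of Landy and Szalay (1993). With $n=\lambda^2|W|$, their bandwidth has order $n^{-1/5}$ and their MSE has order $n^{-4/5}$. Their stated conditions on the process concern only $\xi$, and their variance is a Poisson approximation.

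Heinrich and Klein (2014) derived the asymptotic variance of kernel estimators under mixing and smoothness conditions on higher-order cumulant measures. Mastrilli (2025) proved a minimax lower bound for pair correlation functions that need not be isotropic, giving the dependence on $|W|$ at unit intensity. Baddeley and Silverman (1984) showed that a process can have Poisson second-order properties and be far from Poisson. To our knowledge, the cost of leaving the higher-order structure unspecified has not been determined.

We show that this cost is governed by extremal problems on repeated distances. Under the conditions of Section 1.1, which include a bound $m$ on the number of points in a unit ball, the minimax error for large windows has order $(V/n)^{4/5}$, with $V$ as in Table 1. Thus no estimator improves on the Landy–Szalay estimator with $h=(V/n)^{1/5}$ by more than a constant in the worst case. The passage from MISE to MSE also has a price, which it does not have in density estimation.

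**Table 1.** The factor $V$. All entries are sharp up to constants, except the last in the second row.

| | MSE, bounded 2PCF | MSE, small hard core | MISE, either class |
|---|---|---|---|
| $d=2$ | $m^{4/3}$ | $u_2(m)$ | $m\log m$ |
| $d=3$ | $m^2$ | $u_3(m)$ | between $m^{4/3}$ and $m^{3/2}$ |

Here $u_d(m)$ is the largest number of unordered pairs at distance one among $m$ points of $\mathbb R^d$.

Section 1.1 states our conditions and Section 1.2 the geometric results that we use. Section 2 derives the upper bounds and Section 3 constructs processes that give the lower bounds. Section 4 treats unbounded counts, and Section 5 discusses the scope of the results.

### 1.1. Second-order conditions and minimax error

Let $N$ be a simple, stationary, isotropic point process in $\mathbb R^d$, $d\in\{2,3\}$, with intensity $\lambda$ and pair correlation function $g=1+\xi$. It is observed in a cube $W$. Take $I=[2,3]$, $J=[1,4]$ and $r_0\in I$. We use the following conditions.

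(C1) The restrictions of $N$ to sets more than $\Delta$ apart are independent.

(C2) On $J$, $g\le B$, $\xi'$ is absolutely continuous, and $\|\xi''\|\le L$.

(C3) No ball of radius one contains more than $m$ points.

(C4) $g\le B$ on $(0,\infty)$.

(C4′) No two points are closer than $\eta$.

As usual, the norm in (C2) is that of $L_\infty(J)$ for the MSE and that of $L_2(J)$ for the MISE. The *bounded class* is defined by (C1)–(C4), and the *hard-core class* by (C1)–(C3) and (C4′). For each class put
$$\mathrm{MSE}^*=\inf_{\hat\xi}\sup_N \mathsf E\{\hat\xi(r_0)-\xi(r_0)\}^2,\qquad \mathrm{MISE}^*=\inf_{\hat\xi}\sup_N\mathsf E\int_I(\hat\xi-\xi)^2 .$$
Estimators may be randomized and may use $\lambda$ and the other parameters of the class.

We fix $L>0$, $\Delta\ge140$ and $B\ge B_0$, and assume $m\ge C_0(1+\lambda)$, where $B_0$ and $C_0$ are sufficiently large absolute constants. The letters $c,C$ denote positive constants that depend only on $B,L,\Delta$, and $\asymp$ denotes equality up to such constants. The symbols $O$ and $o$ refer to $|W|\to\infty$ or $h\to0$ with $\lambda,m,\eta$ fixed.

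### 1.2. Repeated distances in finite sets

For finite sets $P$ and $Q$, the distance energy is
$$\mathcal E(P,Q)=\#\{(p,q,p',q')\in(P\times Q)^2:\ |p-q|=|p'-q'|\}.$$
Our proofs use three published results.

(G1) A set $X$ of $k\ge2$ points in the plane has $\mathcal E(X,X)\le Ck^3\log k$ (Guth and Katz (2015)).

(G2) A system of at most $k$ points and $k$ simple plane curves, in which any two curves meet at most once, has at most $Ck^{4/3}$ incidences (Székely (1997)).

(G3) $u_3(k)\le Ck^{3/2}$ (Kaplan et al. (2012)). Hence $k$ points in space have energy at most $Ck^{7/2}$.

Finding the order of $u_2$ is the unit distance problem of Erdős (1946). Sharpening a construction of OpenAI (2026a), Sawin (2026) showed that $u_2(m)>m^{1.014}$ for infinitely many $m$. OpenAI (2026b) and Solymosi (2026) showed that $u_2(m)\le Cm^{4/3-c}$. By these preprints, the three planar entries of Table 1 differ by powers of $m$ along a subsequence. We do not use them in any proof.

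## 2. Upper Bounds for the Landy–Szalay Estimator

### 2.1. Bias and variance

Let $R$ be an independent Poisson process of intensity $\lambda$ in $W$. For $r\in I$ and $h\le1/10$, let $DD$, $DR$ and $RR$ count the ordered data–data, data–random and random–random pairs with distance in $[r-h,r+h]$. We use the form of the estimator analyzed by Jang and Loh (2017),
$$\hat\xi_{LS}(r)=\frac{DD-2DR+RR}{RR},$$
truncated to $[-1,B-1]$ and set to zero when $RR=0$.

Put $\gamma(t)=t^{d-1}\int_{|v|=1}|W\cap(W+tv)|\,dv$. For a large cube, $\gamma\asymp|W|$ and $|\gamma'|\le C|W|$ on $J$. We have
$$\mu=\mathsf E(RR)=\mathsf E(DR)=\lambda^2\int_{r-h}^{r+h}\gamma\asymp nh .$$
Before truncation the error is $Z/RR$, where $Z=DD-2DR+\{1-\xi(r)\}RR$. Condition (C2) gives $|\xi'|\le C$ on $J$, so by Taylor's formula
$$|\mathsf EZ|=\lambda^2\Big|\int_{r-h}^{r+h}\{\xi(t)-\xi(r)\}\gamma(t)\,dt\Big|\le C\mu h^2b_h(r),\qquad b_h(r)=1+\frac1h\int_{r-h}^{r+h}|\xi''| .$$
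The function $b_h$ is bounded by $C$ in $L_\infty(I)$ or $L_2(I)$, according to the norm in (C2). Applying Chebyshev's inequality to the event $RR<\mu/2$ gives
$$\mathsf E\{\hat\xi_{LS}(r)-\xi(r)\}^2\le Ch^4b_h(r)^2+C\,\frac{\mathsf{Var}(DD)+\mathsf{Var}(DR)+\mathsf{Var}(RR)}{(nh)^2}.\tag{2.1}$$

Divide $\mathbb R^d$ into cubic cells of side $1/100$. Consider the ordered pairs of cells that meet $W$ and between which some distance in $[1.9,3.1]$ occurs. There are at most $C|W|$ such pairs. For one of them, let $P$ and $Q$ be the data points in the two cells, and let
$$T=T(r)=\#\{(p,q)\in P\times Q:\ \big||p-q|-r\big|\le h\}.$$
The count $DD$ is the sum of these variables, and by (C1) each is independent of all but $C$ of the others. Together with (C2), this gives
$$\mathsf{Var}(DD)\le C\sum\mathsf ET^2,\qquad \mathsf ET\le C\lambda^2h,\qquad \mathsf E|P||Q|\le C\lambda^2 .\tag{2.2}$$

The Poisson moment formulas give $\mathsf{Var}(RR)\le C\mu(1+\lambda h)$. Given $N$, the count $DR$ is a sum over $R$ of terms at most $Cm$, so $\mathsf E\,\mathsf{Var}(DR\mid N)\le Cm\mu$. Its conditional mean is a sum over $N\cap W$ of terms at most $C\lambda h$. Summing over cells shows that this mean has variance at most $C|W|(\lambda h)^2m\lambda$. Thus both variances are at most $Cm\mu$ once $\lambda h\le1$.

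Consequently, if $V\ge cm$ and every pair of cells satisfies
$$\mathsf ET(r_0)^2\le CV\lambda^2h,\tag{2.3}$$
then the MSE is at most $C\{h^4+V/(nh)\}$. The same bound holds for the MISE if (2.3) holds with $\int_I\mathsf ET(r)^2dr$ on the left. Since $T\le m^2$, (2.3) always holds with $V=m^2$.

### 2.2. Exactly repeated distances

Under (C4′), $T(r_0)\le u_d(2m)$ for all sufficiently small $h$. Otherwise there are counterexamples with $h\to0$. After translation, a subsequence converges to an $\eta$-separated set of at most $2m$ points with more than $u_d(2m)$ pairs at distance $r_0$, which is impossible. Splitting $2m$ points into six groups of size at most $m/2$ shows that $u_d(2m)\le15u_d(m)$. So (2.3) holds with $V=u_d(m)\ge m-1$.

For the integrated error,
$$\int_IT(r)^2dr\le 2h\,\#\{(p,q,p',q'):\ \big||p-q|-|p'-q'|\big|\le2h\}.\tag{2.4}$$
Suppose that $P$ and $Q$ are $\epsilon$-separated, for a fixed $\epsilon>0$. By the same compactness argument, for small $h$ the count in (2.4) is at most the largest energy of two sets of sizes $|P|$ and $|Q|$.

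Let these sizes be $1\le k\le l$, and split the larger set into $\lceil l/k\rceil$ parts of size at most $k$. The energy is the squared $\ell_2$ norm of the vector of multiplicities of distances. In the plane, the triangle inequality and (G1) therefore bound it by
$$C(l/k)^2k^3\log(2k)\le C|P||Q|\,m\log m .$$
In space, (G3) gives $C|P||Q|m^{3/2}$ in the same way.

Under (C4′) take $\epsilon=\eta$. Under (C4) take $\epsilon=m^{-2}$. Separation then fails with probability at most $C\lambda^2m^{-4}$, and the count in (2.4) never exceeds $m^4$. By (2.2), the integrated form of (2.3) holds for both classes, with $V=m\log m$ when $d=2$ and $V=m^{3/2}$ when $d=3$.

### 2.3. Nearly repeated distances in the plane

The pointwise error under (C4) needs a different argument. Two points lie within $\sqrt h$ of each other with probability $O(h)$, which is not negligible in (2.3). Approximate incidences among separated points and lines were bounded by Guth, Solomon and Wang (2019) and by Fässler, Orponen and Pinamonti (2020). We need a bound without a separation assumption and without a logarithmic loss.

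**Lemma 1.** *Let $P,Q\subset\mathbb R^2$ each have at most $m$ points and diameter at most $1/50$, and let $r\in I$. Put $\delta=\sqrt{2h}$ and*
$$\Phi=\sum\Big(\frac{\delta}{|x-y|}\Big)^{15/8},$$
*where the sum is over ordered pairs with $0<|x-y|\le2\delta$, both in $P$ or both in $Q$. If $h$ is small enough in terms of $m$, then*
$$T\le C\,(m^{4/3}+m^{2/3}\Phi^{1/2})$$
*with an absolute constant $C$.*

**Proof.** Call a pair counted by $T$ an edge. We may assume that $P$ and $Q$ are $m^{-3}\delta$-separated, since otherwise $\Phi\ge m^4\ge T^2$. Choose coordinates with one edge on the vertical axis and $Q$ above $P$. Put $\psi(x)=(r^2-x^2)^{1/2}$, and $F_q(x)=q_2-\psi(x-q_1)$ for $|x|\le1/4$. Every edge satisfies $|F_q(p_1)-p_2|\le\delta^2$. On $[-1/2,1/2]$ we have $|\psi'|\le1/2$ and $1/3\le-\psi''\le1$, so
$$\tfrac13|x-x'||z-z'|\le|\psi(x-z)-\psi(x'-z)-\psi(x-z')+\psi(x'-z')|\le|x-x'||z-z'| .\tag{2.5}$$

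Call $[i\delta,(i+1)\delta)\times\mathbb R$ column $i$. At the cost of a factor 64, we may assume that the columns meeting $P$ have congruent indices modulo 8, and likewise for $Q$. For columns $i$ and $j$ meeting $P$ and $Q$ respectively, put
$$\alpha_j(p)=p_2+\psi(p_1-j\delta),\qquad\beta_i(q)=F_q(i\delta).$$
Let $A(p,j)$ be the set of $p'\in P$ in the column of $p$ with $|\alpha_j(p')-\alpha_j(p)|\le4\delta^2$. Define $A'(q,i)\subset Q$ in the same way using $\beta_i$, and write $a(p,j)$ and $a'(q,i)$ for the sizes of these sets.

Let $(p,q)$ be an edge between columns $i$ and $j$. By (2.5), all neighbors of $q$ in column $i$ lie in $A(p,j)$, and all neighbors of $p$ in column $j$ lie in $A'(q,i)$. The *level* of this edge is $\max\{a(p,j),a'(q,i)\}$.

*Step 1: edges of level one.* Define
$$\tilde F_q(x)=F_q(x)+\sum_p\{p_2-F_q(p_1)\}\,(1-|x-p_1|/\delta)_+ ,$$
summing over the level-one edges $(p,q)$. There is at most one such $p$ in each column, so the summands have disjoint supports. The graph of $\tilde F_q$ passes through these points. The correction has modulus at most $\delta^2$ and Lipschitz constant at most $\delta$.

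If $q$ and $q'$ are in different columns, $|F_q'-F_{q'}'|\ge7\delta/3$, so $\tilde F_q-\tilde F_{q'}$ is strictly monotone. Suppose instead that $q\ne q'$ share a column, so that $|F'_q-F'_{q'}|\le\delta$. If either has a level-one neighbor $p$ in column $i$, then $|\beta_i(q)-\beta_i(q')|>4\delta^2$. Hence $|F_q-F_{q'}|>2\delta^2$ within $\delta$ of $p_1$. The new curves can therefore meet only where neither was modified, and the original curves meet at most once.

By (G2), there are at most $C(|P|+|Q|)^{4/3}$ edges of level one.

*Step 2: edges of low level.* We use the sampling method of Clarkson and Shor (1989). For $2\le k\le2m$, retain each point independently with probability $1/k$. An edge of level at most $k$ becomes a level-one edge of the sample with probability at least $k^{-2}(1-1/k)^{2k-2}\ge(ek)^{-2}$. The sample size has second moment at most $8(m/k)^2$. Step 1 gives
$$\#\{\text{edges of level}\le k\}\le Ck^{2/3}m^{4/3}.\tag{2.6}$$

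*Step 3: a bound in terms of $\Phi$.* We claim that
$$\sum_{(p,j):\,a(p,j)\ge2}a(p,j)^{7/4}\le C\Phi .\tag{2.7}$$
Call a subset of $P$ in one column *$\epsilon$-flat* if it lies within vertical distance $\epsilon\delta$ of a line with slope in $[-1/2,1/2]$. Each $A(p,j)$ is $5\delta$-flat. If $\epsilon\le m^{-3}/8$, separation implies that two points of an $\epsilon$-flat set satisfy
$$|p-p'|\le2|p_1-p_1'|\le2\delta.\tag{2.8}$$
If two such sets share two points, their lines differ by at most $2\epsilon\delta$ at two abscissae at least $m^{-3}\delta/2$ apart. Their union is then $11m^3\epsilon$-flat.

Start from the sets $A(p,j)$ of size at least two, and repeatedly merge two sets that share two points. There are at most $2^m$ merges. For small $h$ we end with $(m^{-3}/8)$-flat sets $\Lambda$, any two of which share at most one point.

For distinct $p,p'\in\Lambda$, (2.5) shows that $p'\in A(p,j)$ for at most $25\delta/|p_1-p'_1|$ values of $j$. Also $a^{7/4}\le2|\Lambda|^{3/4}(a-1)$ when $2\le a\le|\Lambda|$. The terms of (2.7) with $A(p,j)\subset\Lambda$ therefore sum to at most
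$$50|\Lambda|^{3/4}\sum_{p\ne p'\in\Lambda}\frac{\delta}{|p_1-p_1'|}.\tag{2.9}$$

Any $s\ge2$ distinct numbers in $[0,1)$ satisfy
$$\sum_{x\ne y}|x-y|^{-1}\le Cs^{-7/8}\log s\sum_{x\ne y}|x-y|^{-15/8}.\tag{2.10}$$
To see this, divide $[0,1)$ into $k=\lfloor s/2\rfloor$ equal intervals, holding $s_1,\dots,s_k$ of the numbers. Let $S$ be the part of the left side that comes from equal or adjacent intervals. Since $\sum s_i^2\ge2s$, we have $\sum s_i^2\le2\sum s_i(s_i-1)\le2S/k$. The other pairs contribute at most $Ck\log s\sum s_i^2\le CS\log s$. Finally, $S\le(2/k)^{7/8}\sum|x-y|^{-15/8}$, which proves (2.10).

By (2.8) and (2.10), expression (2.9) is at most $C$ times the part of $\Phi$ that comes from pairs in $\Lambda$. No pair lies in two of the sets $\Lambda$, so (2.7) follows. By symmetry it also holds for $a'$.

*Step 4: edges of high level.* If some edge from $p$ to column $j$ has level $a(p,j)$, then $p$ has at most $a(p,j)$ neighbors in that column. This, its analogue for $a'$, and (2.7) give, for $k\ge1$,
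$$\#\{\text{edges of level}>k\}\le Ck^{-3/4}\Phi .\tag{2.11}$$
Taking the geometric mean of (2.6) and (2.11), at most $Ck^{-1/24}m^{2/3}\Phi^{1/2}$ edges have level in $(k,2k]$. Sum over $k=1,2,4,\dots$ with $k<m$, and add the edges of Step 1. ∎

Lemma 1 implies $T^2\le Cm^{4/3}(T+\Phi)$. Under (C4),
$$\mathsf E\Phi\le C\lambda^2\int_0^{2\delta}(\delta/t)^{15/8}\,t\,dt\le C\lambda^2h .$$
Thus (2.3) holds with $V=m^{4/3}$, and we have proved the following.

**Theorem 1.** *Under the conditions of Section 1.1, let $V$ be an entry of Table 1, with $V=m^{3/2}$ for the MISE when $d=3$. For all sufficiently large $W$, the estimator $\hat\xi_{LS}$ with $h=(V/n)^{1/5}$ has MSE, respectively MISE, at most $C(V/n)^{4/5}$, uniformly over the corresponding class. For the hard-core class this holds for every $\eta>0$.*

## 3. Lower Bounds for All Estimators

We use the standard two-point bound (Tsybakov (2009), Chapter 2). If two laws have Kullback–Leibler divergence at most $C$ and a parameter differs by $s$ between them, every estimator has average squared error at least $cs^2$.

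### 3.1. A cluster process with $\xi=0$ on $J$

The constants in this subsection are absolute. Take a Poisson process with one point on average in a ball of radius 50, and delete every point that has another within distance 50. This is Matérn's first hard-core process. Call its points parents and its intensity $\kappa$. Attach to each parent an independent, uniformly rotated cluster $Y$ of at most $m$ points, lying within distance 20 of the parent.

The union of the clusters is stationary and isotropic, and satisfies (C1) and (C3). Pairs from different clusters contribute nothing to $g$ on $(0,10)$. They contribute at most $e^2$ elsewhere, because the second-order product density of the parents is at most $(e\kappa)^2$.

We specify the cluster law as a sum of finite measures. If the intensity is $\lambda$, a summand $\nu$ contributes to $g$ the function $g_\nu$ defined by
$$\lambda^2\omega r^{d-1}g_\nu(r)\,dr=\kappa\int\sum_{x\ne y\in Y}1\{|x-y|\in dr\}\,\nu(dY),$$
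where $\omega$ is the area of the unit sphere. For $f\ge0$ supported in $[1/2,5]$, let $[Y,f]$ be the image of $\lambda^2(\omega/\kappa)f(t)t^{d-1}dt$ under the dilation $t\mapsto tY$. Its mass is of order $\lambda^2\int f$, and a change of variables gives
$$g_{[Y,f]}(r)=\sum_\ell\ell^{-d}f(r/\ell).\tag{3.1}$$
Here $\ell$ runs over the distances of the ordered pairs in $Y$, with multiplicity. When $Y$ is random, we average $[Y,f]$ and (3.1) over $Y$.

Let $\Gamma_k=(100k)^{-1}\{1,\dots,k\}^d$. This grid has at most $Ck^{2d}r^d$ pairs of distinct points within distance $2r$, and only $\ell\in[r/5,2r]$ contributes to (3.1). Hence
$$g_{[\Gamma_k,f]}\le Ck^{2d}\sup f,\qquad g_{[\Gamma_k,f]}=0\ \text{ on }J.\tag{3.2}$$

Any $\nu$ with mass at most $1/2$ and $\kappa\int|Y|\,d\nu\le\lambda$ can be completed to a cluster law that gives intensity $\lambda$. Let $l$ be the least positive integer with $\kappa l^d\ge2\lambda$, so that $l^d\le m$. Add $[\Gamma_l,b1_{[1,2]}]$, with $b$ chosen to supply the missing intensity. This term has mass at most $1/2$, and $b\le C/(\lambda l^d)$. Give the remaining mass to the empty cluster. The added contribution to $g$ vanishes on $J$. It is zero if $l=1$, and at most $Cl^d/\lambda\le C$ otherwise.

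We compare measures $\nu+[Y,f_0]$ and $\nu+[Y,f_1]$ with $\int(f_1-f_0)t^{d-1}dt=0$. They have the same completion. The data are determined by the parents within distance 20 of $W$ and their clusters, and the expected number of these parents is at most $C|W|$. Bounding the divergence for each cluster by the $\chi^2$ divergence gives
$$\mathrm{KL}\le Cn\int\frac{(f_1-f_0)^2}{f_0}.\tag{3.3}$$

Now let $k$ be the largest integer with $2k^d\le m$, and put $Y_0=\Gamma_k\cup(\Gamma_k+e_1)$, where $e_1$ is the first unit vector. The distances between the two grids lie in $[0.99,1.02]$. Write $\sum^\times$ for the sum over these, and put
$$a^{-1}=\sum\nolimits^\times\ell^{-d}\asymp m^2,\qquad\nu_0=[Y_0,a1_{[1/2,5]}].$$
By (3.1) and (3.2), $g_{\nu_0}=1$ on $J$ and $g_{\nu_0}\le C$ everywhere. Since $m\ge C_0(1+\lambda)$, the mass of $\nu_0$ is at most $C\lambda^2/m^2\le1/4$, and $\kappa\int|Y|\,d\nu_0\le C\lambda^2/m\le\lambda/2$. The completed process has $\xi=0$ on $J$. It belongs to the bounded class, and to the hard-core class if $\eta\le1/(200m)$.

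### 3.2. Integrated error

For integers $M<j\le2M$, put $w_j=2\pi j/\log(3/2)$. Let $\phi_j(t)=\cos(w_j\log t)$ on $[3/4,5]$. On $[1/2,3/4)$, let $\phi_j$ be the constant that makes $\int_{1/2}^5\phi_jt^{d-1}dt=0$, so that $|\phi_j|\le C$. For signs $\theta_j=\pm1$, replace the function in $\nu_0$ by
$$f_\theta=a\Big(1+\tau\sum_j\theta_j\phi_j\Big)1_{[1/2,5]},\qquad\tau=m/\sqrt n .$$
We take $M$ of order $n^{1/5}$, so $M\tau\to0$ and eventually $a/2\le f_\theta\le2a$ on $[1/2,5]$. By (3.1), on $J$,
$$\xi_\theta(r)=\tau\sum_j\theta_j\,\mathrm{Re}(z_jr^{\mathrm iw_j}),\qquad z_j=a\sum\nolimits^\times\ell^{-d-\mathrm iw_j}.$$

Put $S=\sum_j|z_j|^2$ and $V_0=\mathcal E(\Gamma_k,\Gamma_k+e_1)/m^2$. Unequal distances between the grids satisfy $0<|\log(\ell/\ell')|<\log(3/2)$, so their cross terms in $S$ are bounded geometric sums. Thus $S\asymp MV_0/m^2$ for large $M$, and $\tau^2S\asymp MV_0/n$.

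As a function of $\log r$, $\xi_\theta$ is a trigonometric polynomial for which $I$ is one period. Its terms are therefore orthogonal in $L_2(I,dr/r)$, and
$$\int_J(\xi_\theta'')^2\le CM^4\tau^2S\le CM^5V_0/n .$$
So (C2) holds for $M=\lfloor c(n/V_0)^{1/5}\rfloor$. By (3.3), changing one sign gives divergence at most $Cna\tau^2\le C$. As in Assouad's lemma, we project the estimator on each term, average over $\theta$, and apply the two-point bound. This gives
$$\mathrm{MISE}^*\ge c\tau^2S\ge c(V_0/n)^{4/5}.\tag{3.4}$$

It remains to bound $V_0$. Rescale the grids to have unit spacing. When $d=3$, the squared distances are integers at most $Ck^2$. The Cauchy–Schwarz inequality gives energy at least $ck^{10}$, so $V_0\ge cm^{4/3}$.

When $d=2$, we adapt the known count for a single grid (see Guth and Katz (2015)). Each integer vector in the box $(100k,0)+[-k/2,k/2]^2$ is the difference of at least $k^2/4$ pairs. Take coprime integers $\alpha,\beta$ with $1\le\alpha\le k/8$ and $0\le\beta\le\alpha/1000$. Take integers $s,t$ with $|s\alpha-100k|\le k/4$ and $1\le t\le k/(4\alpha)$. The two vectors
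$$s(\alpha,\beta)\pm t(-\beta,\alpha)$$
lie in the box, have equal length, and determine $\alpha,\beta,s,t$. Coprime pairs have positive density in a sector, so the number of choices is at least $c\sum_{\alpha,\beta}(k/\alpha)^2\ge ck^2\log k$. The energy is at least $ck^6\log k$, and $V_0\ge cm\log m$.

### 3.3. Error at a single distance

We first show that rare clusters can be inserted without changing $g$ on $J$. Let $\sigma$ be a measure on clusters, depending on $h$, with $\int(1+|Y|)\,d\sigma=o(1)$. Suppose that, on $J$, $g_\sigma\le1_H$ for a set $H\subset J$ of length $o(1)$.

Let $\nu_H$ be the restriction of $\nu_0$ to clusters that have a distance in $H$. Its mass is $o(1)$, and $g_{\nu_H}=1$ on $H$. So $g_{\nu_H}-g_\sigma$ is nonnegative on $J$ and has integral $o(1)$. We make up this difference with two-point clusters, taking
$$\nu_0-\nu_H+\big[\{0,e_1\},\tfrac12(g_{\nu_H}-g_\sigma)1_J\big]+\sigma .\tag{3.5}$$
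For small $h$ this measure can be completed as in Section 3.1. The resulting process has $g=1$ on $J$ and $g\le C+g_\sigma$ elsewhere.

Now let $Y$ be a possibly random set of at most $m$ points within distance 4 of the origin. It may depend on $h$. Suppose that it has the following properties, for some fixed $U\ge1$.

(i) Exactly $U$ unordered pairs have distance $1+o(h)$, and all other distances satisfy $|\ell-1|/h\to\infty$, uniformly over the randomness.

(ii) For each subinterval of $[1/4,3]$ of length $3h$, the expected number of unordered pairs with distance in it is at most $2U$.

(iii) The distances in $[1/4,3]$ lie within $o(1)$ of a fixed finite set.

Fix a smooth $\phi$ supported in $(-1,1)$, with $\int\phi=0$ and $\phi=1$ on $[-1/2,1/2]$. Put $\phi_h(t)=\phi\{(t-r_0)/h\}(r_0/t)^{d-1}$ and
$$f_0(t)=\frac{1\{|t-r_0|\le h\}}{256\,U},\qquad f_1=f_0\,(1+c_1h^2\phi_h).$$
For $r\in J$, the distances that contribute to (3.1) lie in one interval of the kind in (ii). Hence $\sigma=[Y,f_0]$ has $g_\sigma\le1$ on $J$, and by (iii) it can be inserted.

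Our first process is given by (3.5). The second is obtained by changing only the last term of (3.5) to $[Y,f_1]$. On $J$ its 2PCF is
$$\xi_1(r)=\mathsf E\sum_\ell\ell^{-d}(f_1-f_0)(r/\ell).$$
By (ii), $|\xi_1|\le Cc_1h^2$ and $|\xi_1''|\le Cc_1$, so (C2) holds for small $c_1$. By (i), $\xi_1(r_0)=\{1+o(1)\}c_1h^2/128$. By (3.3), the divergence is at most $Cnh^5/U$. If both processes belong to the class, the choice $h=(U/n)^{1/5}$ therefore gives
$$\mathrm{MSE}^*\ge c(U/n)^{4/5}.\tag{3.6}$$
We use three choices of $Y$.

*Hard core.* Start with $m$ points that have $u_d(m)$ unit distances. A randomly shifted grid of cubes of side 4 cuts a unit segment with probability at most $\sqrt d/4<1/2$. So some shift leaves at least half of the unit segments uncut. Translate the pieces into the ball of radius 4, keeping all points distinct, and call the result $Y$. It has $U\ge u_d(m)/2$ unit distances, and no distance occurs more than $u_d(m)$ times. Thus (i)–(iii) hold for small $h$. Since $Y$ does not depend on $h$, both processes satisfy (C4′) for all $\eta$ below some $\eta_0(m)>0$.

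*Bounded 2PCF, $d=2$.* We approximate circles by parabolas. The use of parabolas to turn incidences into unit distances is familiar from Valtr's (2005) example for a non-Euclidean norm.

Let $s=\lfloor(m/3)^{1/3}\rfloor$. Following Elekes (2002), take the points $\{1,\dots,s\}\times\{1,\dots,2s^2\}$ and the lines $y=\alpha x+\beta$ with integers $1\le\alpha\le s$ and $1\le\beta\le s^2$. These $3s^3\le m$ objects have $U=s^4\ge cm^{4/3}$ incidences. After a generic projective transformation, the points have distinct abscissae and the lines have distinct finite slopes.

Let $\rho$ be uniform on $[h^{2/7},2h^{2/7}]$. Form $Y$ by replacing each point $(x,y)$ and each line $(\alpha,\beta)$ by
$$p=\big(\rho x,\ \rho^2(y+x^2/2)\big),\qquad q=\big(-\rho\alpha,\ 1+\rho^2(\beta-\alpha^2/2)\big).$$
Then
$$|p-q|^2=1+2\rho^2(\alpha x+\beta-y)+O(\rho^4).$$
Since $\rho^4=o(h)$ and $h=o(\rho^2)$, properties (i) and (iii) hold. For a non-incident pair, the derivative of $|p-q|$ in $\rho$ has exact order $\rho$. This distance therefore falls in a given interval of length $3h$ with probability $O(h^{3/7})$, which gives (ii).

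It remains to check (C4). After dilation, the distances between a $p$ and a $q$ lie in $J$. Two of the $p$'s, or two of the $q$'s, differ in their first coordinates, so their distance is a smooth function $v\rho\{1+O(\rho^2)\}$ with $v>0$. After dilation it is of order $h^{2/7}$ and has density $O(h^{-2/7})$. The mass of $\sigma$ is $O(h)$. These pairs thus contribute
$$O(h^{1-2d/7})=o(1)\tag{3.7}$$
to $g$, and both processes satisfy (C4).

*Bounded 2PCF, $d=3$.* We use an approximate version of Lenz's four-dimensional configuration (Erdős (1960)). With the same $\rho$ and $1\le i,j\le\lfloor m/2\rfloor$, put
$$p_i=(\rho i,\ 0,\ \rho^2i^2/2),\qquad q_j=(0,\ \rho j,\ 1-\rho^2j^2/2).$$
Then $|p_i-q_j|^2=1+\rho^4(i^2+j^2)^2/4$, so (i)–(iii) hold with $U=\lfloor m/2\rfloor^2$. The argument for (3.7) applies unchanged.

Combining these choices with (3.4) and (3.6) proves our main result.

**Theorem 2.** *Under the conditions of Section 1.1, let $V$ be an entry of Table 1, with $V=m^{4/3}$ for the MISE when $d=3$. For the hard-core class assume $\eta\le\eta_0(m)$. For all sufficiently large $W$, the corresponding minimax error is at least*
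$$c\Big(\frac{V}{\lambda^2|W|}\Big)^{4/5},$$
*where $c$ does not depend on $\lambda$, $m$ or $\eta$.*

Every process used in the proof has $\sup_J|\xi|=o(1)$. Weak correlation at the distances of interest therefore does not remove the factor $V$.

## 4. Application to Processes with Unbounded Counts

A variance calculation for pair counts involves four moments. It is thus natural to replace (C3) by

(C3′) The number of points in a ball of radius one has fourth moment at most $K$.

In this section constants may also depend on $\lambda$ and $K$. The cell decomposition of Section 2.1 applies to each of $DD$, $DR$ and $RR$. We have $T^2\le|P|^2|Q|^2$ and $\int_IT^2\le2h|P|^2|Q|^2$, and (C3′) gives $\mathsf E|P|^2|Q|^2\le C$. By (2.1), the Landy–Szalay estimator satisfies
$$\mathrm{MSE}\le C\Big(h^4+\frac1{|W|h^2}\Big),\qquad\mathrm{MISE}\le C\Big(h^4+\frac1{|W|h}\Big).$$

For the lower bounds, fix $m=\lceil C_0(1+\lambda)\rceil$ and suppose that $K\ge m^4+1$. The class then contains the bounded class for this $m$, so Theorem 2 gives $\mathrm{MISE}^*\ge c|W|^{-4/5}$.

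For the MSE we insert larger clusters in (3.5). Put $s=\lfloor h^{-d/2}\rfloor$. Let $Y$ consist of $s$ independent uniform points in each of the balls of radius $h/20$ about $0$ and $e_1$. For a small constant $c_2$, take
$$f_0(t)=c_2h^{2d-1}1\{|t-r_0|\le h\},\qquad f_1=f_0\,(1+c_2h^{3-d}\phi_h).$$
The measure $\sigma=[Y,f_0]$ has mass at most $Cc_2h^{2d}$. On $J$, $g_\sigma\le Ch^{d-1}1\{|r-r_0|\le2h\}$, so $\sigma$ can be inserted. We define two processes as in Section 3.3.

Pairs within one of the small balls contribute at most $Cc_2h^{2d}s^2h^{-d}\le1$ to $g$, so (C4) holds. A unit ball meets at most one cluster, so its count has fourth moment at most $m^4+Cc_2h^{2d}s^4\le K$.

Every distance $\ell$ between the two balls satisfies $|r_0/\ell-r_0|\le h/2$. Formula (3.1) then gives $\xi_1(r_0)\ge cc_2^2h^2$, while $|\xi_1|\le Ch^2$ and $|\xi_1''|\le Cc_2^2\le L$ on $J$. By (3.3), the divergence is at most $C|W|h^{2d}h^{6-2d}=C|W|h^6$. Taking $h=|W|^{-1/6}$ proves the following.

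**Theorem 3.** *Let $d\in\{2,3\}$, let $B,L,\Delta$ be as in Section 1.1, and let $K$ be sufficiently large in terms of $\lambda$. For the class defined by (C1), (C2), (C3′) and (C4), and all sufficiently large $W$,*
$$\mathrm{MSE}^*\asymp|W|^{-2/3},\qquad\mathrm{MISE}^*\asymp|W|^{-4/5}.$$
*The Landy–Szalay estimator attains these rates with $h=|W|^{-1/6}$ and $h=|W|^{-1/5}$, respectively.*

## 5. Conclusion

For the classes considered here, the error predicted by a second-order formula cannot be guaranteed by any estimator. With bounded counts the loss is the factor $V^{4/5}$. With only four moments, the pointwise rate itself changes.

When $\lambda$ is large and $m$ is proportional to $\lambda$, the planar MSE for the bounded class has order $\{\lambda^{1/3}/(\lambda|W|)\}^{4/5}$, and the MISE has order $\{\log\lambda/(\lambda|W|)\}^{4/5}$. The effective sample size is then smaller than the expected number of points. In space the worst-case MSE for that class has order $|W|^{-4/5}$, however dense the pattern.

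These are worst-case statements. Our examples contain rigid arrangements, and they do not argue against the bandwidth of Jang and Loh (2017) for Thomas or log-Gaussian Cox models. The window size beyond which Theorems 1 and 2 apply depends on $\lambda$, $m$ and $\eta$, and we have not made it explicit. We have also not closed the gap for the MISE in three dimensions with bounded counts.
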